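\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\re{\operatorname{Re}}

\begin{document}

\title{On the distributions whose self-normalized large deviations\\
have the rate of Student's law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bar X$ and $V$ be the mean and standard deviation of an iid sample of size $n$. With the calibration of multiple $t$ tests in view, we ask when $P(\bar X>aV)$ and $P(\bar X<-aV)$ both decay, for every $a>0$, at the same exponential rate as for a centered normal sample. With no other assumption, we show that such a population is either centered normal, or has tails asymptotic to $Cx^{-\alpha}$, where $\alpha>2$ is a zero of ${}_1F_1(-\alpha/2;1/2;1/2)$, and has normal moments of all integer orders below $\alpha$. Every one of these exponents occurs, and the smallest lies between $21.7$ and $22$. Thus the rates force the first 21 moments to be normal, but do not force the 22nd to be finite. Given $\varepsilon>0$, the non-normal examples can be chosen so that, for large $n$, Student's approximation has relative error below $\varepsilon$ at all cut-off values simultaneously. The relative error tends to $0$ for every $a$ and in both tails only for centered normal populations.
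\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X,X_1,X_2,\ldots$ be iid with an arbitrary distribution $F$ on $\R$. Write
\[
\bar X=\frac1n\sum_{i=1}^nX_i,\qquad V^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2,
\qquad p_n(a)=P(\bar X>aV).
\]
Thus $p_n(a)$ is the probability that the statistic $\sqrt n\bar X/V$ exceeds $a\sqrt n$. Let $p_n^0(a)$ be its value for a centered normal $F$, which is a tail probability of Student's law. Our subject is the likelihood ratio
\begin{equation}
R_n(a)=p_n(a)/p_n^0(a).
\end{equation}

If $F$ is the null distribution, $R_n(a)$ is the factor by which the true level of a $t$ test differs from its nominal level. When $N$ hypotheses are tested together, levels of order $1/N$ matter. If $EX=0$ and $0<E|X|^3<\infty$, then $R_n(a_n)\to1$ for $\sqrt n\,a_n=o(n^{1/6})$ \cite{shao99}. This supports Student calibration for $\log N=o(n^{1/3})$; see \cite{fhy}. Control of the positive false discovery rate with weak signals leads much further out, to cut-offs with $a$ fixed or $a\to\infty$ \cite{chi,chi2}. For fixed $a$, Shao \cite{shao97} found the exponential rate of $p_n(a)$ without moment conditions, and exact asymptotics were studied in \cite{jsz,bor}. For $a\to\infty$, Chi \cite{chi} showed, under smoothness and growth conditions, that a shift $d/n$ multiplies $p_n(a)$ by $e^{d/z_0}$ in the limit. Here $z_0$ maximizes $zf(z)$ and $f$ is the density. He noted that this limit is the same for the standard normal and Cauchy laws.

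That observation raises the converse question of how much these large deviations reveal about $F$. The basic case is that of Student's law. We say that $F$ \emph{has the Student rate} if, for both signs,
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac1n\log P(\pm\bar X>aV)=-\frac12\log(1+a^2)
\qquad\text{for all }a>0.
\end{equation}
Centered normal laws satisfy \eqref{rate}. The condition says that Student $p$-values are correct on the logarithmic scale at all exponentially small levels. Must $F$ then be normal?

For ordinary sums the analogous statement is true, since Cram\'er's rate function determines the moment generating function. For the $t$ statistic, Gin\'e, G\"otze and Mason \cite{ggm} proved that asymptotic standard normality characterizes the centered laws in the domain of attraction of the normal law. Bondesson \cite{bon} deduced normality from an exact Student distribution at all sample sizes, under conditions that include finite moments of all orders. Condition \eqref{rate} concerns only exponential rates, and to our knowledge its solutions have not been studied.

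\subsection{Main results}

Let $\psi_\alpha(y)={}_1F_1(-\alpha/2;1/2;y^2/2)$, the even solution of
\begin{equation}\label{hermite}
\psi''-y\psi'+\alpha\psi=0
\end{equation}
with $\psi(0)=1$. The zeros of $\alpha\mapsto\psi_\alpha(1)$ are real numbers $2=\alpha_0<\alpha_1<\cdots$, and
\begin{equation}\label{bounds}
(j+\tfrac12)^2\pi^2-\tfrac12\le\alpha_j\le(j+\tfrac12)^2\pi^2-\tfrac14 ;
\end{equation}
see the Appendix. In particular, $21.7<\alpha_1<22$ and $61<\alpha_2<62$. These numbers are familiar from the exit problem for Brownian motion between square root boundaries \cite{bre67}.

\begin{theorem}\label{t1}
Let $F$ be any distribution with the Student rate. Then $EX=0$ and $\sigma^2=EX^2\in(0,\infty)$. Either $F=N(0,\sigma^2)$, or there are $j\ge1$ and $C>0$ such that
\[
P(X>x)\sim P(X<-x)\sim Cx^{-\alpha_j},\qquad\text{as }x\to\infty,
\]
and $EX^k$ equals the $k$th moment of $N(0,\sigma^2)$ for every positive integer $k<\alpha_j$.
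\end{theorem}

All of these alternatives occur, so the answer to the question above is negative.

\begin{theorem}\label{t2}
For every $j\ge1$ and $\varepsilon>0$, there is a symmetric, positive, real analytic density $f$ with the Student rate, such that $f(x)\sim C|x|^{-1-\alpha_j}$ as $|x|\to\infty$ for some $C>0$, and
\[
\limsup_{n\to\infty}\ \sup_{a>0}|R_n(a)-1|<\varepsilon .
\]
Moreover, $R_n(a_n)\to1$ whenever $a_n\to0$ or $a_n\to\infty$.
\end{theorem}

The distributions with the Student rate are separated from the normal law by the limit of the likelihood ratio. To describe it, let $f_t$ be the density of $X+\sqrt t\,Z$, where $Z\sim N(0,1)$ is independent of $X$. Let $\varphi$ be the density of $Z$, and put $c_0=\varphi(1)=(2\pi e)^{-1/2}$.

\begin{theorem}\label{t3}
Let $F$ have the Student rate. There are $t_*,a_*>0$ with the following properties. For $t>t_*$,
\begin{equation}\label{conserve}
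\max_{z>0}zf_t(z)=c_0,
\end{equation}
and exactly one maximizer $z_t$ lies in $[\sqrt t/2,2\sqrt t]$. For $0<a<a_*$, the equation $z_t^2=(1+a^2)t$ has exactly one root $t>t_*$, and at this root
\begin{equation}\label{limit}
\lim_{n\to\infty}R_n(a)=R(a):=\frac{a^2}{1+a^2-\frac{d}{dt}z_t^2}\in(0,\infty).
\end{equation}
Also, $R_n(a_n)\to1$ whenever $a_n\to0$. If $R=1$ on an open subinterval of $(0,a_*)$, then $F$ is normal.
\end{theorem}

\begin{cor}\label{c1}
For an arbitrary distribution $F$, the following are equivalent.
\begin{itemize}
\item[1)] $F=N(0,\sigma^2)$ for some $\sigma>0$.
\item[2)] $F$ has the Student rate and finite moments of all orders.
\item[3)] $R_n(a)\to1$ for every $a>0$, both for $X$ and for $-X$.
\end{itemize}
No finite number of moments suffices in 2).
\end{cor}

Theorem \ref{t1} uses both tails in \eqref{rate}. We do not classify the laws that satisfy it in one tail only, nor do we treat exact Student distributions at a fixed sample size.

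Section 2 derives the main results from one lemma and two propositions. These are proved in Sections 3--5. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\section{Proof of main results}

Put $S_n=\sum X_i$, $Q_n=\sum X_i^2$ and $W_n=S_n/\sqrt{Q_n}$, with $0/0=0$. Then
\begin{equation}\label{event}
\{\bar X>aV\}=\{W_n>b\sqrt n\},\qquad\text{where }\lambda=1+a^2,\quad b=a/\sqrt\lambda .
\end{equation}
For $y,\tau\in\R$, let
\[
u(y,\tau)=E\exp(yY-Y^2/2),\qquad Y=e^{-\tau}X .
\]
This function is real analytic and satisfies $u_\tau=\cL u$, where $\cL=\partial_y^2-y\partial_y$. It describes the heat flow of $F$ in other coordinates: $f_t(z)=t^{-1/2}\varphi(y)u(y,\tau)$ for $t=e^{2\tau}$ and $z=y\sqrt t$. Hence, for $y>0$,
\begin{equation}\label{zf}
zf_t(z)=c_0\,\frac{u(y,\tau)}{m(y)},\qquad\text{where }m(y)=\frac{e^{(y^2-1)/2}}{y}.
\end{equation}
Note that $m\ge m(1)=1$, $m'=(y-1/y)m$, $m''>0$ and $\cL m=2m/y^2$. We call $(y,\tau)$, $y>0$, a \emph{contact point} if $u(y,\tau)=m(y)$. For $N(0,\sigma^2)$, we have $u\le m$, with contact exactly on the curve $y^2=1+\sigma^2e^{-2\tau}$.

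\begin{lemma}\label{l1}
Suppose \eqref{rate} holds with the plus sign. Then $u\le m$ for $y>0$, and all contact points have $y>1$. Furthermore:
\begin{itemize}
\item[1)] For every $\tau_1$ there is $y_1>1$ such that all contact points with $y<y_1$ have $\tau>\tau_1$.
\item[2)] For all large $\tau$, there is exactly one contact point $(A(\tau),\tau)$ with $A(\tau)\in[1/2,2]$. The function $A$ is analytic and $A(\tau)\to1$ as $\tau\to\infty$.
\end{itemize}
\end{lemma}

So the maximum of $zf(z)$, on which the analysis in \cite{chi} is localized, must eventually be conserved by the heat flow. This explains the exponents $\alpha_j$. The perturbation $\varphi(1+\eta\psi_\alpha)$ of the normal density evolves into
\[
(1+t)^{-1/2}\varphi(y)\bigl[1+\eta(1+t)^{-\alpha/2}\psi_\alpha(y)\bigr],\qquad y=z/\sqrt{1+t}.
\]
To first order in $\eta$, it satisfies \eqref{conserve} exactly when $\psi_\alpha(1)=0$. The next result turns these approximate solutions into exact ones.

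\begin{prop}\label{p1}
Let $j\ge1$ and $0<\delta<1/2$. There is a symmetric positive density $f=f_0$, which is the convolution of a probability law with a nondegenerate normal law, such that $f(x)\sim C|x|^{-1-\alpha_j}$ and the following hold for all $t\ge0$.
\begin{itemize}
\item[(i)] $zf_t(z)$ has a unique maximizer $z_t$, which is smooth in $t$, and the maximum is $c_0$.
\item[(ii)] $zf_t(z)\le0.9\,c_0$ unless $1/2<z/\sqrt{1+t}<2$.
\item[(iii)] $v(t)=z_t^2-t$ satisfies $|v(t)-1|\le\delta$ and $|v'(t)|\le\delta/(1+t)$.
\end{itemize}
\end{prop}

\begin{prop}\label{p2}
Suppose $EX=0$, $0<EX^6<\infty$, and $u\le m$ for $y>0$. Suppose that, for some $a_*\in(0,\infty]$, the contact points with $y^2<1+a_*^2$ form the graph of a smooth function $y=A(\tau)$ on an interval unbounded above, with $A'<0$ and with range $(1,\sqrt{1+a_*^2})$. Put $R(0)=1$ and, in the notation of \eqref{event},
\[
R(a)=\frac{b^2A(\tau)}{|A'(\tau)|},\qquad\text{where }A(\tau)^2=\lambda,\quad 0<a<a_* .
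\]
If $a_n\to a\in[0,a_*)$ and $\sqrt n\,a_n\to\infty$, then
\begin{equation}\label{sharp}
p_n(a_n)\sim R(a)\,\frac{\lambda_n^{-(n-1)/2}}{b_n\sqrt{2\pi n}} .
\end{equation}
If $F$ is $N(0,1)$ or is given by Proposition \ref{p1}, then \eqref{sharp} also holds for $a_n\to\infty$, with $R(\infty)=1$.
\end{prop}

Writing $A^2=z_t^2/t$ with $t=e^{2\tau}$, we get $A'/A=(\frac{d}{dt}z_t^2-\lambda)/\lambda$. Hence this $R$ agrees with \eqref{limit}, and with $v(t)=z_t^2-t=a^2t$,
\begin{equation}\label{Rv}
R(a)=\bigl[1-tv'(t)/v(t)\bigr]^{-1}.
\end{equation}
For $N(0,1)$ we have $v\equiv1$ and $R\equiv1$. So \eqref{sharp} yields
\begin{equation}\label{Rn}
R_n(a_n)\to R(a).
\end{equation}
The condition $\sqrt n\,a_n\to\infty$ is not needed for \eqref{Rn}. Indeed, $W_n$ converges in law to $N(0,1)$, so $R_n(a_n)\to1$ along any subsequence on which $\sqrt n\,a_n$ is bounded.

\subsection*{\sc Proof of Theorem \ref{t1}}

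Let $\|\cdot\|$ be the supremum over $|y|\le2$ at a given $\tau$. Let $\tilde u$ and $\tilde A$ correspond to $\tilde X\sim N(0,\tilde\sigma^2)$. We allow $\tilde\sigma=0$, in which case $\tilde u\equiv1$ and $\tilde A\equiv1$. Put $d=u-\tilde u$.

By Lemma \ref{l1}, $d(A,\tau)\ge0\ge d(\tilde A,\tau)$ for large $\tau$, so $d(\cdot,\tau)$ vanishes at a point between $A$ and $\tilde A$. Since $m'(A)=u_y(A,\tau)$ and $m'(1)=0$, we have $A-1\le C\|u_y\|$, and similarly for $\tilde A$. The same argument applies to $-X$. Therefore, for large $\tau$,
\begin{equation}\label{bdry}
|d(\pm1,\tau)|\le C(\|u_y\|+\|\tilde u_y\|)\,\|d_y\| .
\end{equation}

\emph{Step 1: the first two moments.}
Take $\tilde\sigma=0$. Since $1-e^{-x^2/2}\cosh x$ is nonnegative, and is bounded away from $0$ for $|x|>1$, \eqref{bdry} gives
\begin{equation}\label{tail}
P(|Y|>1)\le C[2-u(1,\tau)-u(-1,\tau)]\le C\|u_y\|^2 .
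\end{equation}
Let $k(\tau)=E\min(|Y|,1)$, which is positive because $F\ne\delta_0$. Then $\|u_y\|\le Ck$ and $k\to0$. The function $k$ is locally Lipschitz, and for almost all large $\tau$,
\[
k'=-k+P(|Y|>1)\le-k+Ck^2 .
\]
It follows that $k=O(e^{-\tau})$, that is, $E|X|<\infty$. Now $e^\tau[u(1,\tau)-1]\to EX$, while \eqref{bdry} shows that this expression is $O(e^{-\tau})$. Thus $EX=0$.

By \eqref{tail}, $P(|X|>x)=O(x^{-2})$, so $E|X|^{3/2}<\infty$. Consequently
\[
u_y=E\bigl[Y(e^{yY-Y^2/2}-1)\bigr]=O(e^{-3\tau/2}),\qquad|y|\le2 .
\]
A second use of \eqref{tail} gives $P(|X|>x)=O(x^{-3})$. Hence $\sigma^2\in(0,\infty)$, and the last display improves to $\|u_y\|=O(e^{-2\tau})$.

\emph{Step 2: Mellin transforms.}
From now on take $\tilde\sigma=\sigma$. For noninteger $\kappa>0$, let $H(\kappa)$ be the statement that $E|X|^\kappa<\infty$ and $EX^k=E\tilde X^k$ for all positive integers $k<\kappa$. By Step 1, $H(5/2)$ holds.

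The function $e^{yx-x^2/2}$ and its $y$-derivative differ from their Taylor polynomials in $x$ of degree $\lfloor\kappa\rfloor$ by at most $C|x|^\kappa$, uniformly for $x\in\R$ and $|y|\le2$. So $H(\kappa)$ implies $\|d_y\|=O(e^{-\kappa\tau})$. By \eqref{bdry}, it then implies $d(\pm1,\tau)=O(e^{-(\kappa+2)\tau})$. Since $d(\pm1,\cdot)$ is bounded, under $H(\kappa)$ the functions
\[
D_\pm(\alpha)=\int_\R e^{\alpha\tau}d(\pm1,\tau)\,d\tau
\]
are holomorphic for $0<\re\alpha<\kappa+2$.

For $0<\re\alpha<1$,
\[
\int_0^\infty r^{-\alpha-1}\bigl(e^{yr-r^2/2}-1\bigr)\,dr
=\sum_{k\ge0}\frac{y^k}{k!}\,2^{(k-\alpha)/2-1}\,\Gamma\Bigl(\frac{k-\alpha}2\Bigr).
\]
Let $\chi_\alpha(y)=y\,{}_1F_1((1-\alpha)/2;3/2;y^2/2)$, the odd solution of \eqref{hermite}. Put $M_\pm(\alpha)=E[|X|^\alpha;\pm X>0]$ and $M=M_++M_-$. Substitute $r=|X|e^{-\tau}$, use Fubini's theorem, and separate even and odd $k$. This gives
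\begin{align}
D_++D_-&=2^{-\alpha/2}\,\Gamma(-\alpha/2)\,\psi_\alpha(1)\,\bigl[M(\alpha)-E|\tilde X|^\alpha\bigr],\label{even}\\
D_+-D_-&=2^{(1-\alpha)/2}\,\Gamma((1-\alpha)/2)\,\chi_\alpha(1)\,\bigl[M_+(\alpha)-M_-(\alpha)\bigr].\label{odd}
\end{align}

Let $\alpha^*=\sup\{\kappa:E|X|^\kappa<\infty\}\ge3$. Under $H(\kappa)$ with $\kappa\ge5/2$, both identities extend meromorphically to $0<\re\alpha<\min(\kappa+2,\alpha^*)$. Let $k\ge3$ be an integer in this range. If $k$ is even, the Gamma factor in \eqref{even} has a pole at $k$, and $\psi_k(1)\ne0$ by the Appendix. If $k$ is odd, the same holds for \eqref{odd} and $\chi_k(1)$. The left sides have no poles, so $EX^k=E\tilde X^k$. By induction, $H(\kappa)$ holds for every noninteger $\kappa\in(0,\alpha^*)$. If $\alpha^*=\infty$, then $F$ has the moments of $N(0,\sigma^2)$ and hence equals it.

\emph{Step 3: the tails.}
Suppose $\alpha^*<\infty$. Then $D_\pm$ are holomorphic for $0<\re\alpha<\alpha^*+2$. By \eqref{even} and \eqref{odd}, $M$ and $M_+-M_-$ extend meromorphically to this strip. Their poles are simple and lie among the zeros of $\psi_\alpha(1)$ and of $\chi_\alpha(1)$, respectively. These two sets of zeros are real and disjoint.

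By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Ch.~II]{widder}. Hence $\alpha^*$ is a pole of $M$, and $\alpha^*=\alpha_j$ for some $j\ge1$. The difference $M_+-M_-$ is regular there. So $M_+$ and $M_-$ have the same nonzero residue at $\alpha_j$, and no other singularity on the line $\re\alpha=\alpha_j$.

We use the Wiener--Ikehara theorem \cite[Ch.~III]{kor}: if $N$ is nondecreasing, $\int_1^\infty x^{-s}dN(x)$ converges for $\re s>1$, and its difference from $C/(s-1)$ extends continuously to $\re s\ge1$, then $N(x)\sim Cx$. Apply it to
\[
N_\pm(x)=E\bigl[|X|^{\alpha_j+1};\,1<\pm X\le x\bigr].
\]
Near $\re s=1$, their transforms differ from $M_\pm(\alpha_j+1-s)$ by holomorphic functions. Thus $N_\pm(x)\sim Cx$ with a common $C>0$. Integration by parts gives
\[
P(\pm X>x)=\int_x^\infty r^{-\alpha_j-1}dN_\pm(r)\sim(C/\alpha_j)x^{-\alpha_j}.
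\]
This completes the proof. \qed

\subsection*{\sc Proof of Theorem \ref{t2}}

Take $f$ from Proposition \ref{p1}. As a convolution with a normal density, it is real analytic. By (i), $u\le m$, and the contact points are given by $A^2=1+v(t)/t$, $t>0$. By (iii), this function has a negative derivative and decreases from $\infty$ to $1$. So Proposition \ref{p2} applies with $a_*=\infty$. Formula \eqref{sharp} and symmetry give \eqref{rate}.

Moreover, \eqref{Rn} holds for every sequence $a_n\to a\in[0,\infty]$. Passing to convergent subsequences and using \eqref{Rv}, we obtain
\[
\limsup_{n\to\infty}\,\sup_{a>0}|R_n(a)-1|\le\sup_a|R(a)-1|\le\frac{\delta}{1-2\delta}.
\]
It remains to take $\delta$ small. \qed

\subsection*{\sc Proof of Theorem \ref{t3}}

The assertions about the maximum follow from Lemma \ref{l1} and \eqref{zf}. By Theorem \ref{t1}, $EX=0$ and $EX^6<\infty$. Dominated convergence gives
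\[
e^{2\tau}u_{y\tau}=-e^{2\tau}E\bigl[Y(1+yY-Y^2)e^{yY-Y^2/2}\bigr]\to-2\sigma^2y ,
\]
uniformly for $|y|\le2$. Differentiating $m'(A)=u_y(A,\tau)$ yields $(m''-u_{yy})A'=u_{y\tau}$. Since $u_{yy}\to0$, we get $A'<0$ for large $\tau$. By part 1) of Lemma \ref{l1}, Proposition \ref{p2} applies for some $a_*>0$. Then \eqref{Rn} gives the stated limits.

Suppose $R=1$ on an interval. By \eqref{Rv}, $v(t)$ equals a constant $v>0$ on an interval. On the arc $z=\sqrt{v+t}$, the function $f_t(z)$ and the $N(0,v+t)$ density both have value $c_0/z$ and $z$-derivative $-c_0/z^2$. Their difference solves the heat equation. Differentiating along the arc and using the equation, we see by induction that all its $z$-derivatives vanish on the arc. By analyticity, $f_t$ is the $N(0,v+t)$ density. Hence $F=N(0,v)$. \qed

\subsection*{\sc Proof of Corollary \ref{c1}}

By \eqref{sharp} for the normal law, 1) implies 2), and 3) implies \eqref{rate}. Trivially 1) implies 3). Theorems \ref{t1} and \ref{t3} now show that 2) and 3), respectively, imply 1). The last assertion follows from Theorem \ref{t2}, since $\alpha_j\to\infty$. \qed

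\section{Proof of Lemma \ref{l1}}

We integrate over the scale parameter that is optimized in \cite{shao97,chi}. Gaussian integrals of this kind have long been used for self-normalized sums \cite{lmrs,ggm}. For $z>0$ and $\re\mu>0$, let $\xi=X/z$ and
\[
G(z,\mu)=E\,e^{\mu(\xi-\xi^2/2)},\qquad G_1(z,\mu)=E\bigl[\xi\,e^{\mu(\xi-\xi^2/2)}\bigr].
\]
For $\mu=y^2$ and $z=ye^\tau$ with $y>0$, we have $G=u(y,\tau)$ and $G_1=u_y(y,\tau)/y$.

\begin{lemma}\label{l2}
For any $F$ and $\re\mu>0$,
\begin{equation}\label{id}
E\bigl[W_ne^{\mu W_n^2/2};W_n>0\bigr]
=\sqrt{\frac{\mu}{2\pi}}\left[n\int_0^\infty G^{n-1}G_1\,\frac{dz}z+\epsilon_n\right],
\qquad|\epsilon_n|\le\frac1{\re\mu},
\end{equation}
and
\begin{equation}\label{G1}
\int_0^\infty|G_1|\,\frac{dz}z\le\sqrt{\frac{2\pi}{\re\mu}}\;e^{\re\mu/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $nG^{n-1}G_1=E[(S_n/z)\exp\{\mu(S_n/z-Q_n/(2z^2))\}]$. With $r=\sqrt{Q_n}/z$, the integral of the random variable inside against $dz/z$ is
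\[
W_n\int_0^\infty e^{\mu(rW_n-r^2/2)}\,dr .
\]
If $W_n\le0$, this has modulus at most $1/\re\mu$. If $W_n>0$, extending the integral to $\R$ changes the expression by at most $1/\re\mu$ and gives $\sqrt{2\pi/\mu}\,W_ne^{\mu W_n^2/2}$. Fubini's theorem applies because $|W_n|\le\sqrt n$. This proves \eqref{id}. The same substitution with $n=1$ proves \eqref{G1}.
\end{proof}

\subsection*{\sc Proof of Lemma \ref{l1}}

By dominated convergence, $u(\cdot,\tau)\to1$ in $C^2$ on compact sets as $\tau\to\infty$, and $u(\cdot,\tau)\to P(X=0)<1$ locally uniformly as $\tau\to-\infty$. Also, $u$ is convex in $y$ and $u(0,\tau)<1$. Hence
\begin{equation}\label{pos}
u_y(y,\tau)>0\quad\text{whenever }y>0\text{ and }u(y,\tau)\ge1 .
\end{equation}

Fix $y>1$, and let $E_n$ be the left side of \eqref{id} at $\mu=y^2$. By assumption, $P(W_n>r\sqrt n)=(1-r^2)^{n/2}e^{o(n)}$ for $0<r<1$. Use Markov's inequality for a lower bound on $E_n$, and a fine partition of $[0,1]$ for an upper bound. This gives
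\[
\frac1n\log E_n\to\frac12\sup_{0\le r<1}\bigl[y^2r^2+\log(1-r^2)\bigr]=\log m(y)>0 .
\]
On the right side of \eqref{id}, the region where $u\le1$ contributes $O(n)$, by \eqref{G1}. So $\sup_\tau u(y,\tau)>1$, and the supremum is attained. Where $u>1$, the integrand is positive by \eqref{pos}. Thus \eqref{G1} and integration near a maximizer show that $n^{-1}\log E_n\to\log\max_\tau u(y,\tau)$. Therefore
\begin{equation}\label{max}
\max_\tau u(y,\tau)=m(y),\qquad y>1 .
\end{equation}
By continuity, $u(1,\tau)\le1$, and by convexity, $u\le1\le m$ for $0<y\le1$. At a contact point, $m'=u_y>0$ by \eqref{pos}, so $y>1$.

If 1) failed, there would be contact points $(y_k,\tau_k)$ with $y_k\to1$ and $\tau_k\to\tau_\infty<\infty$. A finite $\tau_\infty$ gives a contact point with $y=1$, and $\tau_\infty=-\infty$ gives $P(X=0)=1$. Both are impossible.

For $\tau$ larger than some $\tau_0$, the function $m-u(\cdot,\tau)$ has a positive second derivative on $[1/2,2]$ and an interior minimizer $A(\tau)$. This minimizer is analytic in $\tau$ and tends to $1$. By \eqref{max} and 1), every $y>1$ close to $1$ belongs to a contact point with $\tau>\tau_0$, and then $y=A(\tau)$. So the analytic function $m(A(\tau))-u(A(\tau),\tau)$ has uncountably many zeros in $(\tau_0,\infty)$. It vanishes identically, which proves 2). \qed

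\section{Proof of Proposition \ref{p1}}

Put $\alpha=\alpha_j$ and $\beta=\alpha+1$. By \eqref{bounds}, $\beta<\min(2\alpha,\alpha_{j+1})$. We first solve a free boundary problem between the two contact curves. We then show that its solution comes from a probability density on the whole line.

\begin{lemma}\label{l3}
For every small real $\epsilon$, there are a smooth function $A(\tau)$ and an even classical solution $U(y,\tau)$ of $U_\tau=\cL U$, defined for large $\tau$ and $|y|\le A(\tau)$, such that
\begin{equation}\label{fb}
U(A,\tau)=m(A),\qquad U_y(A,\tau)=m'(A),\qquad|A-1|+|A'|=O(e^{-\alpha\tau}).
\end{equation}
The function $U_0(t)=U(0,\frac12\log t)$ extends holomorphically to large $|t|$ with $|\arg t|<\pi$, and there
\begin{equation}\label{U0}
U_0(t)=1+\epsilon t^{-\alpha/2}+O(|t|^{-\beta/2}).
\end{equation}
\end{lemma}

\begin{proof}
We construct $q=U_\tau$ as an even solution of the Stefan problem
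\begin{equation}\label{stefan}
q_\tau=\cL q\ \text{ for }|y|<A,\qquad q(A,\tau)=0,\qquad q_y(A,\tau)=A'\,\cL m(A).
\end{equation}
Set $q(y,\tau)=g(y/A,s)$, where $d\tau/ds=A^2$. Then \eqref{stefan} becomes the following system on $|x|\le1$:
\begin{equation}\label{fixed}
\begin{gathered}
g_s=g_{xx}-xg_x+N(g),\qquad g(\pm1,s)=0,\\
N(g)=\Bigl(1-A^2+\frac{A_s}A\Bigr)xg_x,\qquad A_s=\frac{A^3}{2m(A)}\,g_x(1,s).
\end{gathered}
\end{equation}
With the condition $A\to1$, the last equation determines $A$ from a small $g$ through
\begin{equation}\label{Aeq}
\int_1^{A}\frac{2m(y)}{y^3}\,dy=-\int_0^\infty g_x(1,s+r)\,dr .
\end{equation}

We use the Lyapunov--Perron method (see \cite{henry}) with complex time $s$ in the sector $\Sigma=\{|\arg s|<\pi/4\}$. Let $\mathcal H$ be the space of even functions in complex $L^2([-1,1],\varphi\,dx)$. Let $B=-\cL$ on $\mathcal H$, with Dirichlet conditions. It is positive and self-adjoint, with eigenvalues $\alpha_i$ and eigenfunctions $\psi_{\alpha_i}$. The domain $\mathcal V$ of $B^{7/8}$ embeds in the Sobolev space $H^{7/4}(-1,1)$, and hence in $C^1[-1,1]$. For holomorphic $g:\Sigma\to\mathcal V$, put
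\[
\|g\|_\kappa=\sup_{s\in\Sigma}e^{\kappa\re s}\|g(s)\|_{\mathcal V}.
\]
If $\|g\|_\alpha$ is small, \eqref{Aeq} defines a holomorphic $A$. Both $A-1$ and $A_s$ are bounded by $C\|g\|_\alpha e^{-\alpha\re s}$, and they are Lipschitz in $g$ with the same weight. Consequently $N(0)=0$, and for small $g$ and $\hat g$,
\begin{equation}\label{lip}
\|N(g)(s)-N(\hat g)(s)\|_{\mathcal H}
\le C(\|g\|_\alpha+\|\hat g\|_\alpha)\,\|g-\hat g\|_\alpha\,e^{-2\alpha\re s}.
\end{equation}

Let $\Pi$ be the spectral projection of $B$ onto the eigenvalues $\le\alpha$. For holomorphic $N:\Sigma\to\mathcal H$ with $\|N(s)\|_{\mathcal H}\le Ke^{-\beta\re s}$, define
\[
(\mathcal TN)(s)=\int_0^se^{-(s-r)B}(I-\Pi)N(r)\,dr-\int_0^\infty e^{rB}\,\Pi N(s+r)\,dr,
\]
where the first integral is along a segment. Fix $\beta'\in(\beta,\alpha_{j+1})$. By the spectral theorem, as operators from $\mathcal H$ to $\mathcal V$,
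\[
\|e^{-sB}(I-\Pi)\|\le C(\re s)^{-7/8}e^{-\beta'\re s}\quad(s\in\Sigma),
\qquad\|e^{rB}\Pi\|\le Ce^{\alpha r}\quad(r\ge0).
\]
Since $\alpha<\beta<\beta'$, the function $\mathcal TN$ is holomorphic and $\|\mathcal TN\|_\beta\le CK$. Checking each eigenfunction coefficient shows that $(\mathcal TN)'=-B\,\mathcal TN+N$.

By \eqref{lip} and $\beta<2\alpha$, for small $\epsilon$ the map
\[
h\mapsto\mathcal TN\bigl(-\alpha\epsilon e^{-\alpha s}\psi_\alpha+h\bigr)
\]
is a contraction of the ball $\|h\|_\beta\le|\epsilon|$. Its fixed point gives a solution $g=-\alpha\epsilon e^{-\alpha s}\psi_\alpha+h$ of \eqref{fixed}, which is real for real $s$. Both $g$ and $g_s$ are holomorphic with values in $C^1[-1,1]$. The equation then shows that $g_{xx}$ is continuous, so the solution is classical up to the boundary.

Put $\tau=s-\int_0^\infty[A(s+r)^2-1]\,dr$. For $\re\tau$ large and $|\operatorname{Im}\tau|<2$, this relation has a holomorphic inverse $s=\tau+O(e^{-\alpha\re\tau})$. We obtain a solution of \eqref{stefan} for which $A$ obeys the bound in \eqref{fb}. On this half-strip,
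\begin{equation}\label{q0}
q(0,\tau)=-\alpha\epsilon e^{-\alpha\tau}+O(e^{-\beta\re\tau}).
\end{equation}

For real $\tau$, let $U(\cdot,\tau)$ be the even solution of $\cL U=q$ with $U(A,\tau)=m(A)$. Since $\varphi\cL U=(\varphi U_y)_y$,
\[
J(\tau):=\varphi(A)\,[U_y(A,\tau)-m'(A)]=\int_0^A\varphi q\,dy-\varphi(A)m'(A).
\]
By \eqref{stefan}, $J'=\varphi(A)[q_y(A,\tau)-A'\cL m(A)]=0$. Also $J\to0$ as $\tau\to\infty$, because $q\to0$, $A\to1$ and $m'(1)=0$. So $J\equiv0$, and \eqref{fb} holds.

Differentiating $U(A,\tau)=m(A)$ now gives $U_\tau(A,\tau)=0$. The even function $U_\tau-q$ is annihilated by $\cL$, so it is constant in $y$. It vanishes at $y=A$, whence $U_\tau=q=\cL U$. Finally, $U\to1$, so $U(0,\tau)=1-\int_0^\infty q(0,\tau+r)\,dr$. Together with \eqref{q0}, this gives \eqref{U0}.
\end{proof}

\subsection*{\sc Proof of Proposition \ref{p1}}

By the Appendix, $\alpha$ is not an even integer. The classical formula ${}_1F_1(p;p';x)\sim\Gamma(p')e^xx^{p-p'}/\Gamma(p)$, valid as $x\to\infty$ for $p\ne0,-1,\ldots$, gives
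\[
\varphi(x)\psi_\alpha(x)\sim K_\alpha|x|^{-1-\alpha},\qquad K_\alpha\ne0 .
\]
Apply Lemma \ref{l3} with $\epsilon K_\alpha>0$.

If $|\arg\theta|\le3\pi/4$, then $1+1/\theta$ lies in the same sector and has modulus at least $\max(1,|\theta|^{-1})/\sqrt2$. So for large $T$ we may define, on this sector,
\[
\ell_T(\theta)=\frac{U_0(T(1+1/\theta))}{\sqrt{1+\theta}}
=\frac1{\sqrt{1+\theta}}+\frac{\epsilon T^{-\alpha/2}}{\sqrt{1+\theta}}\Bigl(\frac\theta{1+\theta}\Bigr)^{\alpha/2}+r_T(\theta).
\]
By \eqref{U0},
\[
|r_T(\theta)|\le CT^{-\beta/2}\min(|\theta|^{\beta/2},|\theta|^{-1/2}).
\]

We look for an even function $f^T$ with $\int e^{-\theta x^2/2}f^T(x)\,dx=\ell_T(\theta)$ for $\theta>0$. The first term of $\ell_T$ is the transform of $\varphi$. Termwise integration shows that the second is the transform of $\epsilon T^{-\alpha/2}\varphi\psi_\alpha$. By Fubini's theorem and Cauchy's formula, $r_T$ is the transform of
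\[
h_T(x)=\frac{|x|}{4\pi i}\int_{\mathcal C}e^{\theta x^2/2}r_T(\theta)\,d\theta,\qquad x\ne0,
\]
where $\mathcal C$ consists of the rays $\arg\theta=\pm3\pi/4$, oriented upward. The bound on $r_T$ gives
\[
|h_T(x)|\le CT^{-\beta/2}\min(1,|x|^{-1-\beta}),\qquad\|h_T\|_{C^2[1/2,2]}\le CT^{-\beta/2}.
\]
So we take
\[
f^T=\varphi+\epsilon T^{-\alpha/2}\varphi\psi_\alpha+h_T .
\]

Outside a fixed compact interval, the middle term is at least $cT^{-\alpha/2}|x|^{-1-\alpha}$, which exceeds $|h_T|$ for large $T$. On that interval, $\varphi$ dominates the other two terms. Hence $f^T>0$ for all $T\ge T_0$, say. Its integral is $\ell_T(0+)=1$, and $f^T(x)\sim\epsilon K_\alpha T^{-\alpha/2}|x|^{-1-\alpha}$.

For $T\ge T_0$, the heat flow of $f^T$ satisfies
\begin{equation}\label{origin}
f^T_t(0)=\frac{\ell_T(1/t)}{\sqrt{2\pi t}}=\frac{U_0(T(1+t))}{\sqrt{2\pi(1+t)}},\qquad t>0 .
\end{equation}
By uniqueness of Laplace transforms, a symmetric law is determined by the values of its heat flow at the origin. So \eqref{origin} implies
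\begin{equation}\label{semi}
f^T_t(z)=(1+t)^{-1/2}f^{T(1+t)}(y),\qquad y=z/\sqrt{1+t}.
\end{equation}
In particular, for $T>T_0$, the density $f^T$ is the convolution of a probability law with a nondegenerate normal law.

Next, the function $(1+t)^{-1/2}\varphi(y)\,U(y,\frac12\log(T(1+t)))$ solves the heat equation in $(z,t)$ for $|y|<A$. It is even in $z$, and by \eqref{origin} it agrees with $f^T_t(z)$ at $z=0$ for all $t>0$. The equation then forces all $z$-derivatives of the two functions to agree at $z=0$. Both are analytic in $z$, so they coincide for $|y|\le A$. With \eqref{semi}, this gives, for $T>T_0$,
\[
f^T(y)=\varphi(y)\,U(y,\tfrac12\log T),\qquad|y|\le A_T:=A(\tfrac12\log T).
\]
By \eqref{fb}, $A_T$ is a critical point of $yf^T(y)$, with critical value $c_0$.

As $T\to\infty$, $yf^T(y)\to y\varphi(y)$ uniformly on $\R$ and in $C^2[1/2,2]$. The limit has a unique, nondegenerate maximum at $1$, and is below $0.8\,c_0$ outside $(1/2,2)$. Since $A_T\to1$, for all large $T$ the point $A_T$ is the unique maximizer of $yf^T(y)$, and $yf^T(y)\le0.9\,c_0$ outside $(1/2,2)$.

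Take $f=f^T$ with $T$ large. Then \eqref{semi} gives (i) and (ii), with $z_t=\sqrt{1+t}\,A_{T(1+t)}$. Finally,
\[
v(t)-1=(1+t)(A^2-1),\qquad v'(t)=A^2-1+AA',
\]
where $A-1$ and $A'$ are $O((T(1+t))^{-\alpha/2})$. Since $\alpha>2$, (iii) holds for large $T$. \qed

\section{Proof of Proposition \ref{p2}}

For fixed $a$, exact asymptotics in terms of a bivariate saddlepoint appear in \cite{jsz,bor}. We give a direct argument, which identifies the constant and also covers $a_n\to0$ and $a_n\to\infty$.

Write $\lambda,b$ for $\lambda_n,b_n$, and put $m_n=m(\sqrt\lambda)$. Since $\lambda b^2=\lambda-1$,
\begin{equation}\label{norm}
m_n^n\,e^{-\lambda nb^2/2}=\lambda^{-n/2}.
\end{equation}
Let $(y,\tau)$ be the contact point with $y=\sqrt\lambda$. Put $z^*=ye^\tau$ and $\xi=X/z^*$. Let $\tilde P$ make the $X_i$ iid with density $e^{\lambda(\xi-\xi^2/2)}/m_n$ relative to $F$. At a contact point, $u_y=m'$ and $u_\tau=0$. These two equations say that
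\begin{equation}\label{means}
\tilde E\xi=\tilde E\xi^2=b^2 .
\end{equation}
Differentiate the same equations along the contact curve, and use $u_{yy}=u_\tau+yu_y=ym'$. This gives $u_{y\tau}=A'\cL m$ and $u_{\tau\tau}=-A'u_{y\tau}$. Hence
\begin{equation}\label{kappa}
\kappa_n:=-u_{\tau\tau}/u=2(A'/A)^2=2b^4/R(a_n)^2 .
\end{equation}

\subsection*{\sc The case $0<a\le\infty$}

Define the finite measure
\[
\nu_n(I)=\lambda^{-1/2}m_n^{-n}\,
E\bigl[W_ne^{\lambda W_n^2/2};\ W_n>0,\ \lambda(W_n^2-nb^2)/2\in I\bigr].
\]
By \eqref{norm},
\begin{equation}\label{pnu}
p_n(a_n)=\lambda^{-(n-1)/2}\int_{(0,\infty)}\frac{e^{-x}}{\sqrt{nb^2+2x/\lambda}}\,\nu_n(dx).
\end{equation}
It thus suffices to prove a local limit theorem for $\nu_n$.

Let $\Phi(\theta,z)$ and $\Phi_1(\theta,z)$ be $G$ and $G_1$ at $\mu=\lambda(1+i\theta)$, multiplied by $e^{-i\theta(\lambda-1)/2}/m_n$. By Lemma \ref{l2},
\begin{equation}\label{ft}
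\hat\nu_n(\theta):=\int e^{i\theta x}\nu_n(dx)
=\sqrt{\frac{1+i\theta}{2\pi}}\left[n\int_0^\infty\Phi^{n-1}\Phi_1\frac{dz}z+O(m_n^{-n})\right],
\end{equation}
and $\int|\Phi_1|\,dz/z\le\sqrt{2\pi e}$. Also, $\Phi_1(0,z^*)=b^2$ by \eqref{means}. We can write
\[
\Phi(\theta,z)=\frac{e^{i\theta/2}}{\sqrt{1+i\theta}}\,H(z,\lambda(1+i\theta)),
\qquad H(z,\mu)=\sqrt{e\mu}\;E\,e^{-\mu(X/z-1)^2/2}.
\]
For real $\mu>0$, $H(z,\mu)=zf_t(z)/c_0\le1$ with $t=z^2/\mu$. Moreover, $|\Phi(\theta,z)|\le H(z,\lambda)$.

As $n\to\infty$, the point $z^*$ converges in $(0,\infty)$, and $\Phi$ and $\Phi_1$ converge locally uniformly with all their derivatives. For $a<\infty$ this is immediate. For $a=\infty$, we have $z^*\to z_0$, the density $f$ has bounded derivatives, and
\[
\Phi(\theta,z)=z\int e^{(1+i\theta)(1-r^2)/2}f\bigl(z+zr/\sqrt\lambda\bigr)\,dr
\to\frac{e^{i\theta/2}}{\sqrt{1+i\theta}}\,\frac{zf(z)}{c_0},
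\]
with the same limit for $\Phi_1$. In that case $R(a_n)\to1$, by \eqref{Rv} and (iii).

We next localize. Letting $t\to0$ in $zf_t(z)\le c_0$ shows that $F$ is absolutely continuous on $(0,\infty)$. This half-line has positive mass, since $u>1$ at a contact point. So the limit of $|\Phi|$ is less than $1$ except at $(0,\lim z^*)$. Also, $H(z,\lambda)\le1-c$ for large $n$ and $z$ outside a fixed compact subset of $(0,\infty)$. For $a<\infty$, this follows from the limits of $u$ as $\tau\to\pm\infty$. For $a=\infty$, it follows from (ii), which applies when $z\le1/2$, and when $z\ge4$ and $\lambda\ge16$. Hence, for bounded $\theta$, the part of \eqref{ft} with $(\theta,z)$ outside any fixed neighborhood of $(0,\lim z^*)$ is exponentially small.

Put $\rho=\log(z/z^*)$. The function $\log H$ and its gradient vanish along the contact curve, which is a smooth graph over $\log(\mu/\lambda)$ because $A'\ne0$. By \eqref{kappa}, the quadratic part of $\log H$ is therefore $-\frac12\kappa_n[\rho-\gamma_n\log(\mu/\lambda)]^2$ for some real $\gamma_n$. Thus, uniformly in $n$,
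\begin{equation}\label{quad}
\log\Phi=-\tfrac12\kappa_n(\rho-i\gamma_n\theta)^2-\tfrac14\theta^2+O(|\rho|^3+|\theta|^3).
\end{equation}
Here $\kappa_n$ has a positive limit and $\gamma_n$ converges. The real part of the quadratic form is
\[
-\tfrac12\kappa_n\rho^2-\tfrac12\bigl(\tfrac12-\kappa_n\gamma_n^2\bigr)\theta^2 .
\]
Since $\Phi(\cdot,z^*)$ is the characteristic function of $[1-\lambda(\xi-1)^2]/2$ under $\tilde P$, the number $\frac12-\kappa_n\gamma_n^2$ is the variance of that variable. Its limit is positive, by absolute continuity if $a<\infty$, and because it equals $1/2$ if $a=\infty$. So $|\Phi|\le e^{-c(\rho^2+\theta^2)}$ in a fixed neighborhood of $\rho=\theta=0$.

Let $k$ be integrable, with $k(x)=(2\pi)^{-1}\int\hat k(\theta)e^{i\theta x}d\theta$ and $\hat k$ continuous and compactly supported. Rescale $\rho$ and $\theta$ by $\sqrt n$. By \eqref{ft}, \eqref{quad}, dominated convergence and \eqref{kappa},
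\[
\int k\,d\nu_n=\frac{\hat k(0)}{2\pi}\cdot\frac{b^2}{\sqrt{2\pi}}\sqrt{\frac{2\pi}{\kappa_n}}\,\sqrt{4\pi}+o(1)
\to\frac{R(a)}{\sqrt{2\pi}}\int k\,dx .
\]
For positive measures, convergence against all such $k$ implies vague convergence \cite[Ch.~10]{bre68}. So $\nu_n$ converges vaguely to $R(a)/\sqrt{2\pi}$ times Lebesgue measure. The same estimates bound $\int_{-1}^1|\hat\nu_n|\,d\theta$. Testing against translates of the Fej\'er kernel then gives $\sup_x\nu_n([x,x+1])\le C$. Since $\lambda nb^2\to\infty$, \eqref{sharp} follows from \eqref{pnu}.

\subsection*{\sc The case $a=0$}

Rescale so that $EX^2=1$. Now $b\to0$, $\lambda\to1$, $z^*\to\infty$ and $w:=b\sqrt n\to\infty$. We must show that
\[
p_n(a_n)\sim\frac{\lambda^{-n/2}}{w\sqrt{2\pi}} .
\]
The right side is $e^{-(1+o(1))w^2/2}$, so events of probability $O(e^{-w^2})$ are negligible.

We first restrict to $\Omega=\{n/2\le Q_n\le Kn\}$, by the truncation argument of \cite{shao97}. The event $Q_n<n/2$ has probability at most $e^{-cn}$. Let $X_i'=X_i\mathbf 1\{|X_i|\le1/b\}$, and let $N$ count the $i\le n$ with $|X_i|>1/b$. Then $S_n\le\sum X_i'+\sqrt{NQ_n}$. So on $\{W_n>w,\ Q_n>Kn\}$, either $N>w^2/4$ or $\sum X_i'>w\sqrt{Kn}/2$. The binomial variable $N$ has mean $o(w^2)$, and $Ee^{bX_1'}\le1+Cb^2$. By Chernoff's bound, both alternatives have probability at most $e^{-w^2}$ for a suitable fixed $K$ and all large $n$.

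Put $\xi_i=X_i/z^*$ and
\[
\zeta=\sum_i\Bigl(\xi_i-\frac{\xi_i^2}2\Bigr)-\frac{w^2}2,\qquad
\eta=\sum_i\xi_i^2-w^2,\qquad
\Delta=\frac12\bigl(\sqrt{w^2+\eta}-w\bigr)^2 .
\]
By \eqref{means}, $\zeta$ and $\eta$ are centered under $\tilde P$. We have $\{W_n>w\}=\{\zeta>-\Delta\}$, and $dP=\lambda^{-n/2}e^{-\lambda\zeta}\,d\tilde P$ by \eqref{norm}. It therefore suffices to prove
\begin{equation}\label{two}
\tilde E[e^{-\lambda\zeta};\zeta>0]\sim\frac1{w\sqrt{2\pi}},\qquad
\tilde E[e^{\lambda\Delta};\,-\Delta<\zeta\le0,\ \Omega]=o(1/w).
\end{equation}

Since $\tilde EX^2\to1$, \eqref{means} gives $bz^*\to1$. On $\Omega$, the ratio $(w^2+\eta)/w^2$ is then bounded away from $0$ and $\infty$. So there is $\theta_1<1/2$ such that
\begin{equation}\label{Delta}
\Delta\le\min\{\eta^2/(2w^2),\ \theta_1|\eta|\}\qquad\text{on }\Omega .
\end{equation}

Fix $\theta_2\in(\theta_1,1/2)$. For $|\theta|\le\theta_2$, tilt $\tilde P$ further by $e^{\theta\eta}$. The resulting density of $X$ relative to $F$ is bounded and tends to $1$ pointwise, both uniformly in $\theta$. Under these laws, $z^*(\xi-\xi^2/2)$ has variance tending to $1$ and a bounded third absolute moment, and $\xi^2$ has variance at most $Cb^4$. By the Berry--Esseen theorem, the distribution function of $\zeta$ is within $C/\sqrt n=Cb/w$ of a normal one with variance asymptotic to $w^2$. For $\theta=0$, this proves the first part of \eqref{two}. For $|\theta|\le\theta_2$ and any interval $I$, it gives
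\begin{equation}\label{small}
\tilde E[e^{\theta\eta};\zeta\in I]\le C\,\frac{|I|+b}{w}\,e^{C\theta^2b^2w^2}.
\end{equation}

Fix $\delta\in(0,1)$. By \eqref{small}, the event $\Delta\le\delta$ contributes at most $C(\delta+b)/w$ to the second expectation in \eqref{two}. For $D=\delta,2\delta,\ldots$, consider the event $D<\Delta\le D+\delta$, and take $\theta=\min\{\theta_2,\sqrt{D/b}/w\}$. On its intersection with $\Omega$, \eqref{Delta} gives
\[
\theta|\eta|\ge L_n(D):=\min\Bigl\{\theta_2\max\bigl(w\sqrt{2D},\,D/\theta_1\bigr),\ D\sqrt{2/b}\Bigr\}.
\]
By \eqref{small} with $\pm\theta$, the contribution of this event is at most
\[
\frac{C(D+\delta+b)}{w}\exp\{\lambda(D+\delta)+CbD-L_n(D)\}.
\]
For each $D$, $L_n(D)\to\infty$. For large $n$, $L_n(D)\ge(\theta_2/\theta_1)D$ for all $D$, while $\lambda+Cb\to1<\theta_2/\theta_1$. By dominated convergence, the sum over $D$ is $o(1/w)$. Letting $\delta\to0$ proves the second part of \eqref{two}. \qed

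\section*{Appendix}

We collect the facts used about $\psi_\alpha$ and $\chi_\alpha$. The zeros of $\psi_\alpha(1)$ and of $\chi_\alpha(1)$ are the even and the odd Dirichlet eigenvalues of $-\cL$ on $[-1,1]$. By Sturm--Liouville theory, they are real and are simple zeros. The two functions have no common zero, because the Wronskian of $\psi_\alpha$ and $\chi_\alpha$ does not vanish.

The substitution $\psi=e^{y^2/4}\omega$ turns \eqref{hermite} into
\[
-\omega''+(y^2/4-1/2)\,\omega=\alpha\omega .
\]
On $[-1,1]$, the potential lies between $-1/2$ and $-1/4$. The even Dirichlet eigenvalues of $-d^2/dy^2$ are $(j+\frac12)^2\pi^2$, $j\ge0$. So the min--max principle gives \eqref{bounds}. Since $\psi_2(y)=1-y^2$, we have $\alpha_0=2$.

Let $k\ge3$ be an integer. Then $\psi_k$ for even $k$, and $\chi_k$ for odd $k$, is a nonzero multiple of the Hermite polynomial $\mathrm{He}_k$. We have
\[
\mathrm{He}_k(1)=1+\sum_{1\le i\le k/2}(-1)^i\,\frac{k(k-1)}{2^i}\cdot\frac{(k-2)!}{i!\,(k-2i)!}.
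\]
Each term is an integer. So is the last fraction, since a product of $2i-2$ consecutive integers is divisible by $i!$. Let $p$ be an odd prime factor of $k(k-1)$. Then $\mathrm{He}_k(1)\equiv1\pmod p$, so $\mathrm{He}_k(1)\ne0$. In particular, no $\alpha_j$ with $j\ge1$ is an even integer.

\begin{thebibliography}{99}

\bibitem{bon} Bondesson, L. (1983). When is the $t$-statistic $t$-distributed? \emph{Sankhy\=a Ser. A} \textbf{45}, 338--345.

\bibitem{bor} Borovkov, K. (2025). On large deviation probabilities for self-normalized sums of random variables. arXiv:2501.12480.

\bibitem{bre67} Breiman, L. (1967). First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} \textbf{2}, Part 2, 9--16.

\bibitem{bre68} Breiman, L. (1968). \emph{Probability}. Addison-Wesley, Reading, MA.

\bibitem{chi} Chi, Z. (2007). On the asymptotic of likelihood ratios for self-normalized large deviations. arXiv:0709.1506.

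\bibitem{chi2} Chi, Z. (2007). Sample size and positive false discovery rate control for multiple testing. \emph{Electron. J. Stat.} \textbf{1}, 77--118.

\bibitem{fhy} Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} \textbf{102}, 1282--1288.

\bibitem{ggm} Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} \textbf{25}, 1514--1531.

\bibitem{henry} Henry, D. (1981). \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. \textbf{840}. Springer, Berlin.

\bibitem{jsz} Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2004). Saddlepoint approximation for Student's $t$-statistic with no moment conditions. \emph{Ann. Statist.} \textbf{32}, 2679--2711.

\bibitem{kor} Korevaar, J. (2004). \emph{Tauberian Theory: A Century of Developments}. Springer, Berlin.

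\bibitem{lmrs} Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.} \textbf{1}, 788--809.

\bibitem{shao97} Shao, Q.-M. (1997). Self-normalized large deviations. \emph{Ann. Probab.} \textbf{25}, 285--328.

\bibitem{shao99} Shao, Q.-M. (1999). A Cram\'er type large deviation result for Student's $t$-statistic. \emph{J. Theoret. Probab.} \textbf{12}, 385--398.

\bibitem{widder} Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton Univ. Press, Princeton.

\end{thebibliography}

\end{document}
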